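# Dual Control of Linear Systems: Caution Plus Dither Is Near-Optimal for Every Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller for an unknown linear system must regulate the system and learn it with the same inputs. Given a prior, the best compromise is Feldbaum's optimal dual controller, for which no efficient algorithm is known. We ask how well it can be approximated. For the linear quadratic regulator with $m$ inputs and a known stabilizing gain, we give a controller whose Bayesian regret is at most $(1+\varepsilon)(m+1)$ times the optimum for every prior, plus a term polylogarithmic in the horizon. The factor does not depend on the horizon, the number of states, or the conditioning of the system. The controller applies the posterior mean of the optimal gain and adds white noise whose power matches the posterior variance of that gain. It runs in polynomial time given a posterior sampler. We also show that every controller that accesses the prior through polynomially many posterior samples loses a factor $\Omega(m/\log^2 m)$. This determines the best approximation factor in the sampling model up to logarithms.

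## 1 Introduction

An input applied to an unknown dynamical system changes both the state of the system and what the controller knows about it. Inputs that regulate well may reveal little, and informative inputs may be expensive. Feldbaum (1960) formalized this tension as *dual control*: put a prior on the system and minimize the expected total cost. The solution is a dynamic program over posteriors. Even for a scalar integrator with an unknown gain it has to be found numerically (Åström and Helmersson, 1986), and the effort grows exponentially with the number of unknown parameters.

Many tractable substitutes have been proposed; see the surveys of Filatov and Unbehauen (2000) and Mesbah (2018). To our knowledge, none is guaranteed to have regret comparable to that of the optimal dual controller on a general prior. We study whether such a guarantee is possible for the linear quadratic regulator (LQR).

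We show that it is, and that one of the oldest heuristics suffices. This heuristic acts cautiously and adds a perturbation, or *dither*, so that learning does not stop (Wieslander and Wittenmark, 1971; Jacobs and Patchell, 1972). We set the power of the dither equal to the posterior variance of the optimal gain. With $m$ inputs, the resulting controller is within a factor of essentially $m+1$ of optimal. For a single input the factor is $2+\varepsilon$, however many states there are.

**Additional motivation.** Priors record physical knowledge, such as shared parameters, a list of fault modes, or a gain known up to its sign. Such knowledge can make the worst-case rate $\sqrt T$ irrelevant. Take $x_{t+1}=\frac12x_t\pm\gamma u_t+w_t$ with an unknown sign. Doing nothing has regret $O(\gamma^2T)$, and a single large probe has regret $\tilde O(\gamma^{-2})$. The better of the two is polynomially smaller than $\sqrt T$ unless $\gamma=T^{-1/4+o(1)}$. A dither schedule tuned to the worst case pays $\sqrt T$ for every $\gamma$.

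**Additional related work.** Regret $\tilde O(\sqrt T)$ for LQR was obtained by Abbasi-Yadkori and Szepesvári (2011), and efficiently by Cohen et al. (2019) and Mania et al. (2019). Simchowitz and Foster (2020) showed that certainty equivalence with dither attains the minimax rate. Ouyang et al. (2020) bound the Bayesian regret of Thompson sampling by $\tilde O(\sqrt T)$. Polylogarithmic regret is possible when part of the system is known (Cassel et al., 2020; Jedra and Proutiere, 2022), and Liu (2026) and Vignola et al. (2026) study further when it is attainable. Multiplicative comparisons with the Bayes-optimal policy are known for bandits with independent arms, where Thompson sampling makes at most twice the optimal number of mistakes (Guha and Munagala, 2014; Sellke and Valiant, 2026).

**Our results on sampling-based controllers.** We consider controllers that access the prior by drawing posterior samples, for real or invented data. We construct priors on which any such controller with polynomially many samples has regret $\Omega(\sqrt T)$, while the optimum is $\tilde O(\sqrt T/m)$ (Theorem 4). The construction uses only two states.

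**Our results on dithered control.** Our main result, Theorem 6, matches this lower bound up to logarithms. The proof shows that the trajectory of our controller contains enough information to simulate an initial part of the run of any competitor. Whenever we spend $m+1$ units of regret, the simulated competitor spends about one.

**Detailed comparison with prior work.** For a general prior, the LQR bounds above place a controller within an additive $\tilde O(\sqrt T)$ of the optimum. This leaves a ratio polynomial in $T$ whenever the optimum is polynomially smaller than $\sqrt T$. Our ratio does not depend on $T$ and needs no structure in the prior. We do not improve the minimax rate.

The closest technique is that of Raghavan et al. (2018). They compare a greedy contextual bandit algorithm with an arbitrary competitor by using each batch of diverse data to simulate one round of the competitor. We use this proof strategy and their formula for a simulated observation. In their setting diversity is free, the regressors in a batch are independent of its noise, and the comparison loses a factor of the batch length. In ours, diversity must be paid for, each noise term enters the next regressor, and we use a batch of length $L$ to simulate nearly $L$ steps' worth of information.

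## 2 Preliminaries

The state $x_t\in\mathbb R^n$ starts at $x_1=0$ and evolves for $T\ge3$ steps as
$$x_{t+1}=Ax_t+Bu_t+w_t=\theta z_t+w_t .$$
Here $u_t\in\mathbb R^m$ is the input, $\theta=[A\ B]$, $z_t=(x_t,u_t)\in\mathbb R^d$ with $d=n+m$, and the $w_t$ are i.i.d. $\mathcal N(0,I)$. Step $t$ costs $x_t^\top Qx_t+u_t^\top Ru_t$, for known matrices with $I\preceq Q,R\preceq\kappa I$ and $\kappa\ge2$. A *controller* chooses $u_t$ from the past states and inputs, possibly at random. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|v\|_M^2=v^\top Mv$.

As is standard, a stabilizing gain $K_0$ is known. Call $\theta$ *$\kappa$-regular* if $\|\theta\|\le\kappa$, the matrix $M_0=A+BK_0$ is stable, and the solution of $P=Q+K_0^\top RK_0+M_0^\top PM_0$ satisfies $P\preceq\kappa I$. The system is drawn from a prior $\mu$, which may be any distribution on $\kappa$-regular systems.

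Let $P_\theta$ be the stabilizing solution of the Riccati equation, and put
$$H_\theta=R+B^\top P_\theta B,\quad K_\theta=-H_\theta^{-1}B^\top P_\theta A,\quad M_\theta=A+BK_\theta,\quad \Sigma_\theta=\sum_{j\ge0}M_\theta^j(M_\theta^j)^\top .$$
The gain $K_\theta$ is optimal, with average cost $\operatorname{tr}P_\theta$. Optimality gives $I\preceq P_\theta\preceq\kappa I$. The Lyapunov equations of the two gains then give $\|K_0\|^2,\|K_\theta\|^2\le\kappa$ and
$$\|M_0^j\|,\ \|M_\theta^j\|\le\sqrt\kappa\,(1-1/\kappa)^{j/2}.\tag{1}$$
In particular, $I\preceq H_\theta,\Sigma_\theta\preceq2\kappa^3I$.

The *Bayesian regret* $\mathrm{Reg}$ of a controller is its expected total cost minus $T\,\mathbb E\operatorname{tr}P_\theta$. Its infimum over all controllers, denoted $\mathrm{OPT}$, is the regret of optimal dual control.

**Excess cost.** Let $e_t=u_t-K_\theta x_t$ and $D_s=\mathbb E\sum_{t\le s}\|e_t\|_{H_\theta}^2$. Regret and excess cost differ only by end effects.

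**Lemma 1.** *Every controller has $\mathrm{Reg}\le D_T$. Let $\tau=\lceil\kappa\ln(2\kappa^2nT)\rceil+1$. If $\tau\le T$ and $\mathrm{Reg}\le\kappa nT$, then $D_{T-\tau}\le\mathrm{Reg}+\tau\kappa n+1$.*

*Proof.* Assume the expected cost is finite; otherwise $D_T=\infty$ as well, by (1). Let $h_t=\mathbb E\|x_t\|_{P_\theta}^2$. Completing the square in the Bellman equation shows that the regret of the first $s$ steps equals $D_s-h_{s+1}$. This gives the first claim.

Step $t$ has expected cost at least $h_t/\kappa$. So with $\bar h_s=\sum_{t=s+1}^Th_t$,
$$\mathrm{Reg}\ge D_s-h_{s+1}+\bar h_s/\kappa-\tau\kappa n\qquad\text{for }T-\tau\le s<T.$$
If $h_{s+1}\le\bar h_s/\kappa$ for one such $s$, we are done, since $D_s$ is nondecreasing. Otherwise $\bar h_{s+1}\le(1-1/\kappa)\bar h_s$ throughout this range. The total cost is at most $2\kappa nT$, so $\bar h_0\le2\kappa^2nT$ and $h_T=\bar h_{T-1}\le1$. Now take $s=T-1$. ∎

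**Posterior sampling.** A *posterior sampler* takes any finite list of pairs $(z,x')$. It returns a draw from the distribution proportional to $\exp(-\frac12\sum\|x'-\theta z\|^2)\,\mu(d\theta)$. A controller is *sampling-based* if it accesses $\mu$ only through such a sampler. Thompson sampling is an example, as is any planner that searches over simulated futures drawn from the posterior.

## 3 Limits of Sampling-Based Control

We first show that a factor of nearly $m$ is unavoidable for sampling-based controllers, even with unlimited computation. A few of the inputs reveal a valuable bit, but samples do not reveal which inputs these are.

### 3.1 Hidden-Sign Instance

In this section only, write the state as $(x_t,y_t)\in\mathbb R^2$ and the input as $(u_t,v_t)\in\mathbb R\times\mathbb R^p$, where $p=m-1\ge1$. Let $Q=I$, $R=I$, $K_0=0$ and $T\ge m^4$. By the Gilbert–Varshamov bound, there is a code $\mathcal C\subseteq\{\pm1\}^p$ with $|\mathcal C|\ge e^{p/8}$ and minimum distance at least $p/4$.

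**Definition 2 (Hidden-sign instance).** Let $\gamma=T^{-1/4}$ and $\beta=\gamma\sqrt p$. Fix coordinates $\mathcal I=(i_1,\dots,i_r)$ and a table $\mathsf{tab}:\{\pm1\}^r\to\{\pm1\}$. The *label* of a codeword $c$ is $\mathsf{tab}(c_{\mathcal I})$. The prior draws $c^*$ uniformly from $\mathcal C$, lets $s$ be its label, and sets
$$x_{t+1}=\tfrac12x_t+s\gamma u_t+w_t^{(1)},\qquad y_{t+1}=\beta\langle c^*,v_t\rangle+w_t^{(2)}.$$

The first equation is essentially the lower-bound example of Cassel et al. (2020). These systems are $2$-regular and have $H_\theta\preceq3I$. The optimal input is $u_t=-sgx_t$ and $v_t=0$, where $g\in[\gamma/4,\gamma]$ does not depend on $c^*$ or $s$.

### 3.2 Performance of an Informed Controller

**Lemma 3.** *If $r\le T$, then $\mathrm{OPT}=O(\sqrt T\,r\ln(mr)/m)$.*

*Proof.* In step $j\le r$, set $u_j=0$ and apply amplitude $\sqrt{2\ln(mr)}/\beta$ to coordinate $i_j$ of $v$. These steps have excess cost $O(r\ln(mr)/\beta^2)$. The sign of $y_{j+1}$ equals $c^*_{i_j}$ except with probability $1/(mr)$. The table therefore yields an estimate $\hat s$ that is wrong with probability at most $1/m$.

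Afterwards play $u_t=-\hat sgx_t$ and $v_t=0$. The closed-loop coefficient is at most $3/4$ in absolute value, and $\hat s$ is independent of the noise $w^{(1)}$. The remaining excess cost is thus $O(\gamma^2T/m)$. Apply Lemma 1. ∎

### 3.3 A Lower Bound

**Theorem 4.** *Let $m$ exceed an absolute constant, $T\ge m^4$, and $2\le q\le e^{m/20}$. For every sampling-based controller that makes at most $q$ calls, there is a hidden-sign instance on which*
$$\mathrm{Reg}=\Omega(\sqrt T)\qquad\text{and}\qquad\mathrm{OPT}=O\big(\sqrt T\,\ln q\,\ln m/m\big).$$

Taking $T$ to be a large power of $m$ gives the following.

**Corollary 5.** *No sampling-based controller with $\mathrm{poly}(m,T)$ calls guarantees $\mathrm{Reg}\le o(m/\log^2m)\cdot\mathrm{OPT}+\mathrm{poly}(m,\log T)$, even for $n=\kappa=2$.*

*Proof of Theorem 4.* Choose $r=O(\ln q)$ with $(200q+1)^2(3/4)^r\le0.01$. Lemma 3 bounds $\mathrm{OPT}$. Draw $i_1,\dots,i_r$ and the table independently and uniformly. Let $a=1/256$, and let $\mathcal B$ be the event
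$$\sum_{t\le T/2}\big((u_t+sgx_t)^2+\|v_t\|^2\big)\ge a\sqrt T .$$
We show that $\Pr[\mathcal B]\ge0.4$. Some instance then has $D_{\lfloor T/2\rfloor}\ge0.4a\sqrt T$, and Lemma 1 finishes the proof.

The likelihood of any list factors as $\ell_1(s)\ell_2(c)$. So the sampler can be implemented by rejection: draw $c\in\mathcal C$ in proportion to $\ell_2$, *inspect* its label $s'$, and accept with probability $\ell_1(s')/\max\ell_1$. We compare three experiments.

- Experiment I is the real one.
- In experiment II, all codewords have independent fair labels.
- Experiment III is like II, except that the true sign $s$ is a fresh coin.

In II and III, a codeword with a previously unused label is accepted with probability at least $1/2$. By Markov's inequality, the sampler inspects more than $200q$ such codewords with probability at most $0.01$.

*Experiments I and II.* Generate labels on demand, starting with that of $c^*$. The experiments agree until labels are requested for two distinct codewords that coincide on $\mathcal I$. In II the run is independent of $\mathcal I$, so a given pair coincides with probability at most $(3/4)^r$. Hence the experiments differ with probability at most $0.02$.

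*Experiments II and III.* Stop the run when the controller chooses an input that makes $\sum\|v_t\|^2$ exceed $a\sqrt T$, or else when it chooses its input at step $\lfloor T/2\rfloor$. The stopped run and $s$ determine $\mathcal B$. The two experiments agree unless the sampler inspects $c^*$ before the stop.

In III, the labels are just private randomness of the controller. Let $\mathbb E_0$ refer to III with $\beta$ replaced by $0$. The likelihood ratio of the stopped run under $c^*=c$ is $\mathrm{LR}(\beta c)$, where
$$\mathrm{LR}(h)=\exp\big(\langle h,S\rangle-\tfrac12h^\top Gh\big),\qquad S=\sum y_{t+1}v_t,\qquad G=\sum v_tv_t^\top .$$
The sums are over the observed transitions, so $\operatorname{tr}G\le a\sqrt T$.

We use the method of mixtures (see Abbasi-Yadkori et al., 2011). Averaging over $h\sim\mathcal N(0,I/\nu)$ gives
$$\overline{\mathrm{LR}}=\det(I+G/\nu)^{-1/2}\exp\big(\tfrac12\|S\|^2_{(G+\nu I)^{-1}}\big),\qquad\mathbb E_0\overline{\mathrm{LR}}=1 .$$
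Completing the square and using $\det(I+G/\nu)\le e^{\operatorname{tr}G/\nu}$, we get
$$\mathrm{LR}(h)\le\exp\big(\nu\|h\|^2/2+\operatorname{tr}G/(2\nu)\big)\,\overline{\mathrm{LR}}.$$
Here $\|\beta c\|^2=p^2/\sqrt T$. The choice $\nu=\sqrt{aT}/p$ yields $\mathbb E_0\max_c\mathrm{LR}(\beta c)\le e^{p/16}$. So $c^*$ is among the first $200q$ distinct codewords inspected before the stop with probability at most $200q\,e^{p/16}/|\mathcal C|\le0.01$. The probabilities of $\mathcal B$ in II and III therefore differ by at most $0.02$.

*Experiment III.* Let $t^*$ be the first time at which $\sum_{t\le t^*}(u_t^2+g^2x_t^2)\ge a\sqrt T$. Consider the reference law in which the term $s\gamma u_t$ is deleted from the dynamics, so that the run is independent of $s$. Under this law, $\sum_{t\le T/2}x_t^2\ge T/4$ with probability at least $0.98$ for large $T$, and then $t^*\le T/2$.

Since $(u+gx)^2+(u-gx)^2=2(u^2+g^2x^2)$, at least one of the two signs has $\sum_{t\le t^*}(u_t+sgx_t)^2\ge a\sqrt T$. Under the reference law, this inequality and $t^*\le T/2$ both hold with probability at least $0.49$. The transitions before $t^*$ contribute KL divergence at most $\gamma^2a\sqrt T/2=a/2$ between the reference law and III. By Pinsker's inequality, $\mathcal B$ has probability at least $0.49-1/32>0.45$ in III, and hence at least $0.4$ in I. ∎

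## 4 Cautious Control with Matched Dither

We now describe a controller that nearly attains the bound of Corollary 5.

**Setting and notation.** Fix $\varepsilon\in(0,1]$, and let $\alpha=\varepsilon/100$ and $N=d\kappa\ln(T)/\alpha$. The controller has three parameters,
$$x_{\max}=N^{k_1},\qquad\rho=N^{-k_2},\qquad L=\lceil N^{k_3}\rceil ,$$
where $k_1,k_2,k_3$ are sufficiently large absolute constants, chosen in this order. From now on, $\mathsf{poly}$ stands for a quantity $N^{O(1)}$ whose exponent does not depend on $k_2$ or $k_3$. If $T<L^2$, the controller plays $K_0$ throughout. Otherwise it proceeds as follows, using i.i.d. vectors $\eta_t\sim\mathcal N(0,I_m)$.

**The controller.** We call it CautiousDither.

1. *Warm-up.* For $L$ steps, play $u_t=K_0x_t+\eta_t$. Then draw one posterior sample $\hat\theta$, and set
$$\hat H=H_{\hat\theta},\qquad\hat\Sigma=\Sigma_{\hat\theta},\qquad\|K\|_*=\|\hat H^{1/2}K\hat\Sigma^{1/2}\|_F .$$
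Let $\tilde K$ be the projection of the unknown gain $K_\theta$ onto the Frobenius ball of radius $\rho$ around $K_{\hat\theta}$.

2. *Batches.* Run $\bar b=\lfloor T/L\rfloor-1$ batches of $L$ steps each. Let $\mathcal H_b$ be the history up to and including the first state of batch $b$, together with $\hat\theta$. Write $\mathbb E_b=\mathbb E[\,\cdot\mid\mathcal H_b]$. Compute
$$K_b=\mathbb E_b\tilde K,\qquad\delta_b=\mathbb E_b\|\tilde K-K_b\|_*^2,\qquad\sigma_b^2=\delta_b+1/T,$$
and throughout batch $b$ play
$$u_t=K_bx_t+\sigma_b\hat H^{-1/2}\eta_t .$$

3. *Fallback.* After the last batch, or as soon as $\|x_t\|>x_{\max}$, switch permanently to $u_t=K_0x_t$.

For the analysis, $\hat\theta$ and the quantities $K_b,\delta_b,\sigma_b$ for $1\le b\le\bar b+1$ are defined in this way even if the fallback has begun.

### 4.1 Main Results

**Theorem 6.** *For every prior on $\kappa$-regular systems, every $T\ge3$ and every $\varepsilon\in(0,1]$, CautiousDither satisfies*
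$$\mathrm{Reg}\le(1+\varepsilon)(m+1)\cdot\mathrm{OPT}+\Big(\frac{(n+m)\kappa\ln T}{\varepsilon}\Big)^{O(1)} .$$

For a finitely supported prior, $K_b$ and $\delta_b$ are explicit finite sums. In general they can be estimated.

**Theorem 7.** *The same bound holds if $K_b$ and $\delta_b$ are replaced by empirical estimates from $T^{O(1)}$ posterior samples. The resulting controller is sampling-based. It performs polynomially many matrix operations and Riccati solves.*

We have not optimized the degree of either polynomial.

### 4.2 Key Techniques

Both halves of the proof concern the quantity
$$V=L\sum_{b=1}^{\bar b}\mathbb E\,\sigma_b^2 .$$
In each step, our controller pays about $\delta_b$ for not knowing the gain and $m\sigma_b^2$ for dither. Its regret is therefore about $(m+1)V$ (Section 5).

The harder half shows that every competitor pays about $V$ or more (Section 6). We turn each batch into a Gaussian observation of $\theta$, and spend that observation on a simulated run of the competitor. Because the dither is isotropic, the observation runs out in one of two ways. Either the competitor has taken about $L$ steps, or its deviations from $K_b$ have total energy about $L\sigma_b^2$. Mixtures of the two are also possible. The simulated competitor knows no more than we do, so each of its steps costs at least the posterior variance of the gain, and its deviations cost their energy in addition. In every case it pays about $L\delta_b$.

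Two difficulties arise. First, least squares on a closed-loop batch is not Gaussian. We instead use weights fixed before each noise term is drawn, as in the decorrelation method of Deshpande et al. (2018), and drive the bias down geometrically. Second, a single probe of the competitor may carry more information than a whole batch. We serve such a step in fractions, over many batches.

## 5 Analysis: The Trajectory of CautiousDither

If $T<L^2$, then $\mathrm{Reg}$ and $|\mathrm{OPT}|$ are at most $\kappa nL^2$ and both theorems are trivial. Assume $T\ge L^2$ from now on. Define an invertible linear map $S_b$ and an $m\times d$ matrix $\Gamma_b$ by
$$S_b(x,u)=\big(\hat\Sigma^{-1/2}x,\ \sigma_b^{-1}\hat H^{1/2}(u-K_bx)\big),\qquad\Gamma_b=\big[\hat H^{1/2}(K_b-\tilde K)\hat\Sigma^{1/2}\ \ \ \sigma_bI_m\big].$$
For every $z=(x,u)$,
$$\|u-\tilde Kx\|_{\hat H}^2=\|\Gamma_bS_bz\|^2.\tag{2}$$
Both $K_b$ and $\tilde K$ lie in a ball of radius $\rho$, and $1/T\le\rho^2$. So the following bounds always hold:
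$$\sigma_b^2\le\|\Gamma_b\|_F^2\le\mathsf{poly}\cdot\rho^2\le1,\qquad\|S_b^{-1}\|\le\mathsf{poly}.\tag{3}$$
For $t$ in batch $b$, let $\phi_t=S_bz_t$. Before the fallback, $\phi_t=(\hat\Sigma^{-1/2}x_t,\eta_t)$.

**Lemma 8.** *There is an event $\mathcal E$ of probability $1-O(T^{-10})$ on which:*

*(a) $\tilde K=K_\theta$, $\|H_\theta-\hat H\|\le\rho$ and $\|\Sigma_\theta-\hat\Sigma\|\le\rho$;*

*(b) every interval $W$ of at least $\sqrt L$ steps within a batch has $\big\||W|^{-1}\sum_{t\in W}\phi_t\phi_t^\top-I\big\|\le1/N$.*

*Proof.* Condition on $\theta$, and apply Lemma 15 to the process $(x_t,\eta_t,w_t)$ of the warm-up run without fallback. Its limiting covariance is block diagonal and at least $I$. So with probability $1-O(T^{-10})$, the states are bounded by a power of $N$ not depending on $k_1$, and
$$\sum_{t\le L}z_tz_t^\top\succeq\frac L{\mathsf{poly}}I,\qquad\Big\|\sum_{t\le L}w_tz_t^\top\Big\|\le\mathsf{poly}\sqrt L .$$
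In this case the fallback does not begin during the warm-up, and the least-squares estimate is within $\mathsf{poly}/\sqrt L\le\rho^2/2$ of $\theta$. Given the data, $\hat\theta$ has the same law as $\theta$. Hence $\|\hat\theta-\theta\|\le\rho^2$ with probability $1-O(T^{-10})$, and Lemma 14 gives (a).

For (b), define $x^\circ_{L+1}=0$ and $x^\circ_{t+1}=M_\theta x_t^\circ+w_t$. Apply Lemma 15 to $(x_t^\circ,\eta_t)$, whose limiting covariance is $\operatorname{diag}(\Sigma_\theta,I)$. The difference $y_t=x_t-x_t^\circ$ obeys $y_{t+1}=M_\theta y_t+Be_t$. Until the fallback, (a) and (3) give $\|e_t\|\le\mathsf{poly}\cdot\rho$, and so
$$\|y_t\|\le\|M_\theta^{t-L-1}\|\,\|x_{L+1}\|+\mathsf{poly}\cdot\rho .$$
The last term is at most $1$, and the bounds on $x_t^\circ$ and $x_{L+1}$ do not involve $k_1$. By induction, $\|x_t\|\le x_{\max}$ in all batches. Combining the bound on $y_t$ with Lemma 15 and (a),
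$$\Big\|\sum_{t\in W}\phi_t\phi_t^\top-|W|I\Big\|\le\mathsf{poly}\cdot\big(\sqrt{|W|}+\rho|W|\big).$$
This implies (b). ∎

**Lemma 9.** *CautiousDither has $\mathrm{Reg}\le(1+\alpha)^2(m+1)V+\mathsf{poly}\cdot L$.*

*Proof.* The fallback rule and (1) ensure that $\max_t\|z_t\|\le\mathsf{poly}\cdot(1+\max_t\|w_t\|+\max_t\|\eta_t\|)$. Therefore
$$\mathbb E\max_t\|z_t\|^4\le\mathsf{poly}.\tag{4}$$
The steps outside the batches contribute at most $\mathsf{poly}\cdot L$ to $D_T$. By Cauchy–Schwarz, the complement of $\mathcal E$ contributes $O(1)$.

On $\mathcal E$ we have $H_\theta\preceq(1+\alpha)\hat H$. By (2) and Lemma 8(b), batch $b$ has excess cost at most $(1+\alpha)^2L\|\Gamma_b\|_F^2$. Finally, $\mathbb E_b\|\Gamma_b\|_F^2=\delta_b+m\sigma_b^2\le(m+1)\sigma_b^2$. Apply Lemma 1. ∎

## 6 Analysis: Simulating an Arbitrary Controller

Fix a competitor with regret $\mathrm{Reg}'\le\kappa nT$. Playing $K_0$ meets this bound, so such competitors approach $\mathrm{OPT}$. Let $D'$ be the competitor's expected excess cost over its first $T-L$ steps. Since $L\ge\tau$, Lemma 1 gives
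$$0\le D'\le\mathrm{Reg}'+\mathsf{poly}.\tag{5}$$
The simulation below is only a device of the proof. Our controller does not compute it.

### 6.1 A Gaussian Observation from a Closed-Loop Batch

Let $\Theta_b=\theta S_b^{-1}$, so that $x_{t+1}=\Theta_b\phi_t+w_t$ in batch $b$. Let $\lambda=L/(1+5\alpha)$.

**Lemma 10.** *One can define $n\times d$ random matrices $Y_b$ and $Y_b^{\rm obs}$, for $b\le\bar b$, such that:*

*(a) given $\theta$, $\mathcal H_b$ and all auxiliary randomness used for earlier batches, the entries of $Y_b-\Theta_b$ are i.i.d. $\mathcal N(0,1/\lambda)$;*

*(b) $Y_b^{\rm obs}$ is a function of $\mathcal H_{b+1}$ and independent randomness;*

*(c) replacing all $Y_b$ by $Y_b^{\rm obs}$ changes their joint law with $(\theta,\mathcal H_{\bar b+1})$ by $O(T^{-10})$ in total variation.*

*Proof.* Let $J=\lceil20\ln T\rceil$. Split the batch into consecutive intervals $W_0,\dots,W_J$, where $|W_j|=\lfloor\alpha L/J\rfloor$ for $j\ge1$. All have length at least $\sqrt L$, and $|W_0|\ge(1-\alpha)L$. Starting from $\Delta_0=I$, define
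$$a_t=\frac{\Delta_j^\top\phi_t}{|W_j|}\quad(t\in W_j),\qquad\Delta_{j+1}=\Big(I-\frac1{|W_j|}\sum_{t\in W_j}\phi_t\phi_t^\top\Big)\Delta_j .$$
Telescoping gives $\sum_t\phi_ta_t^\top=I-\Delta_{J+1}$. On $\mathcal E$ we have $\|\Delta_j\|\le N^{-j}$. Hence $\|\Delta_{J+1}\|\le T^{-20}$, and
$$\sum_ta_ta_t^\top\preceq(1+\alpha)\Big(\frac1{(1-\alpha)L}+\frac{4J}{\alpha LN^2}\Big)I\preceq\frac{1+4\alpha}LI .\tag{6}$$
To make the final bound in (6) hold always, set $a_t=0$ from the first step at which the running sum would violate it. This changes nothing on $\mathcal E$. Each $a_t$ is still determined before $w_t$ is drawn.

Let $G=\lambda^{-1}I-\sum_ta_ta_t^\top\succeq(\alpha/L)I$, and let $\Xi$ be a fresh $n\times d$ standard Gaussian matrix. Put
$$Y_b=\Theta_b+\sum_tw_ta_t^\top+\Xi G^{1/2},\qquad Y_b^{\rm obs}=\sum_tx_{t+1}a_t^\top+\Xi G^{1/2}.$$
Part (b) is immediate.

For (a), fix a matrix $F$. The inner product $\langle F,Y_b-\Theta_b\rangle$ is a sum of Gaussians with predictable coefficients. Their squared norms add up to $\sum_t\|Fa_t\|^2+\|FG^{1/2}\|_F^2=\|F\|_F^2/\lambda$. By Lemma 16, the sum is $\mathcal N(0,\|F\|_F^2/\lambda)$. As $F$ is arbitrary, (a) follows.

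For (c), condition on $\theta$ and the real trajectory. The two families of matrices are then Gaussian with the same covariance, which is at least $(\alpha/L)I$. On $\mathcal E$, their means differ by $\Theta_b\Delta_{J+1}$ in batch $b$. The conditional total variation distance is thus at most $T\cdot\mathsf{poly}\cdot\sqrt L\cdot T^{-20}$. Adding $\Pr[\mathcal E^c]$ proves (c). ∎

### 6.2 The Simulated Run

The next lemma extracts one observation and retains the unused information. The formula for $o$ is that of Raghavan et al. (2018). Keeping an independent remainder is a form of Gaussian data splitting; see Leiner et al. (2025).

**Lemma 11.** *Suppose the rows of $Z-\Theta\Lambda$ are i.i.d. $\mathcal N(0,\Lambda)$, and $\psi\psi^\top\preceq\Lambda$. With an independent $\zeta\sim\mathcal N(0,I_n)$, let*
$$o=Z\Lambda^+\psi+\sqrt{1-\psi^\top\Lambda^+\psi}\;\zeta .$$
*Then $o\sim\mathcal N(\Theta\psi,I)$. Moreover, $Z-o\psi^\top$ is independent of $o$ and satisfies the hypothesis on $Z$ with $\Lambda-\psi\psi^\top$ in place of $\Lambda$.*

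*Proof.* The assumption implies $\Lambda\Lambda^+\psi=\psi$ and $\psi^\top\Lambda^+\psi\le1$. So $o$ has mean $\Theta\psi$ and identity covariance. Each coordinate of $o$ has covariance $\psi$ with the matching row of $Z$. Hence the rows of $Z-o\psi^\top$ are uncorrelated with $o$ and have covariance $\Lambda-\psi\psi^\top$. The mean of this matrix is $\Theta(\Lambda-\psi\psi^\top)$. All variables are jointly Gaussian, which gives independence. ∎

We now build a run $z_i'=(x_i',u_i')$ of the competitor, starting at $x_1'=0$. At any moment one step $i$ is pending, and some fraction of it, initially $1$, is unserved. For batch $b$, start with $Z=\lambda Y_b$ and $\Lambda=\lambda I$, and repeat the following.

1. Let $f_{b,i}\ge0$ be the largest number, at most the unserved fraction, that preserves the constraints
$$F_b:=\sum_if_{b,i}\le\lambda,\qquad\Omega_b:=\sum_if_{b,i}\,(S_bz_i')(S_bz_i')^\top\preceq\lambda I .$$
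2. Apply Lemma 11 with $\psi=\sqrt{f_{b,i}}\,S_bz_i'$, and update $Z$ and $\Lambda$. Add $\sqrt{f_{b,i}}\,o$ to a running total for step $i$.
3. If step $i$ is now fully served, give its total to the competitor as $x'_{i+1}$, obtain $u'_{i+1}$, and continue. Otherwise end the batch.

All other $f_{b,i}$ are zero. By maximality, at the end of each batch
$$F_b=\lambda\quad\text{or}\quad\|\Omega_b\|=\lambda.\tag{7}$$
Since $\bar b\lambda\le T-L$, only steps $i\le T-L$ receive positive weight. After the last batch, complete the run by serving each remaining fraction $f$ with a fresh draw $o\sim\mathcal N(\sqrt f\,\theta z_i',I)$.

**Lemma 12.** *The simulated run and $\theta$ have the same joint law as a real run of the competitor and $\theta$.*

*Proof.* Order the servings in time. Use the filtration that starts with $\theta$ and the competitor's random seed, and reveals each answer $o$ as it is produced. Between batches $b-1$ and $b$, it also reveals $\mathcal H_b$ and all earlier auxiliary randomness. In this filtration, the step $i$ and fraction $f$ of each serving are predictable. By Lemma 10(a) and induction using Lemma 11, the noise $o-\sqrt f\,\theta z_i'$ is conditionally $\mathcal N(0,I)$.

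The fractions of each step sum to one. So $w_i':=x_{i+1}'-\theta z_i'$ is the sum of $\sqrt f$ times these noises, over the servings of step $i$. For fixed vectors $h_i$, Lemma 16 shows that $\sum_i\langle h_i,w_i'\rangle$ is $\mathcal N(0,\sum_i\|h_i\|^2)$ given $\theta$ and the seed. Thus the $w_i'$ are i.i.d. standard Gaussians, independent of both. ∎

### 6.3 The Cost of the Simulated Run

**Lemma 13.** $(1-\alpha)(1-12\alpha)\,V\le(1+2\alpha)D'+O(L/\alpha)$.

*Proof.* Charge to batch $b$ the amount
$$C_b=\sum_if_{b,i}\|u_i'-\tilde Kx_i'\|_{\hat H}^2=\operatorname{tr}(\Gamma_b^\top\Gamma_b\,\Omega_b).$$
By (3), $0\le C_b\le L$. On $\mathcal E$ we have $\tilde K=K_\theta$ and $\hat H\preceq(1+\alpha)H_\theta$. Also $\sum_bf_{b,i}\le1$ for each $i$. So Lemma 12 gives
$$\sum_b\mathbb EC_b\le(1+\alpha)D'+O(1).\tag{8}$$
We bound the left side from below in four steps.

*Step 1: the competitor knows no more than we do.* Let $\Psi_b=\operatorname{tr}(\mathbb E_{b+1}[\Gamma_b^\top\Gamma_b]\,\Omega_b)$, which also lies in $[0,L]$. Suppose the simulation were run on the matrices $Y^{\rm obs}$. Then $\Omega_b$ would be conditionally independent of $\theta$ given $\mathcal H_{b+1}$, so $C_b$ and $\Psi_b$ would have the same mean. By Lemma 10(c),
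$$\sum_b|\mathbb EC_b-\mathbb E\Psi_b|=O(1).\tag{9}$$

*Step 2: waiting and probing both cost.* Let $X_b$ and $U_b$ be the $n\times n$ and $m\times m$ diagonal blocks of $\Omega_b$. Expanding around the posterior mean $K_{b+1}$ gives
$$\Psi_b\ge\sum_if_{b,i}\|u_i'-K_{b+1}x_i'\|_{\hat H}^2+\delta_{b+1}\lambda_{\min}(X_b).$$
The definition of $S_b$ and the bound $X_b\preceq LI$ give
$$\sum_if_{b,i}\|u_i'-K_bx_i'\|^2_{\hat H}=\sigma_b^2\operatorname{tr}U_b,\qquad\sum_if_{b,i}\|(K_{b+1}-K_b)x_i'\|^2_{\hat H}\le L\|K_{b+1}-K_b\|_*^2 .$$
Write $\underline\delta_b=\min(\delta_b,\delta_{b+1})$. The inequality $\|v+v'\|^2\ge(1-\alpha)\|v\|^2-\|v'\|^2/\alpha$ now yields
$$\Psi_b\ge(1-\alpha)\,\underline\delta_b\big(\operatorname{tr}U_b+\lambda_{\min}(X_b)\big)-\frac L\alpha\|K_{b+1}-K_b\|_*^2.\tag{10}$$

*Step 3: every batch is used up.* Write $x_i'=x_i^\circ+y_i$, where now $x_1^\circ=y_1=0$ and
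$$x_{i+1}^\circ=M_\theta x_i^\circ+w_i',\qquad y_{i+1}=M_\theta y_i+B(u_i'-K_\theta x_i').$$
Let $\Upsilon_b=\sum_if_{b,i}\|y_i\|^2$. By (1) and Young's convolution inequality,
$$\sum_b\mathbb E\Upsilon_b\le\mathbb E\sum_{i\le T-L}\|y_i\|^2\le\mathsf{poly}\cdot D'.\tag{11}$$

Let $X_b^\circ$ be defined like $X_b$, with $x^\circ_i$ in place of $x'_i$. The steps served in a batch form an interval of at most $L+2$ steps, and all but its endpoints have weight one. By Lemmas 15 and 8(a), there is an event $\mathcal E'$ of probability $1-O(T^{-10})$ on which, for all $b$,
$$\|X_b^\circ-F_bI\|\le\mathsf{poly}\cdot(\sqrt L+\rho L)\le\alpha L .$$
For real numbers, $|(v+v')^2-v^2|\le\alpha v^2+2v'^2/\alpha$. Apply this in every direction, and recall that $\hat\Sigma\succeq I$. On $\mathcal E'$ we obtain
$$\|X_b-F_bI\|\le r_b:=3\alpha L+2\Upsilon_b/\alpha .$$

Now use (7). If $F_b=\lambda$, then $\lambda_{\min}(X_b)\ge\lambda-r_b$. If $\|\Omega_b\|=\lambda$, then since $\Omega_b\succeq0$,
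$$\lambda\le\|X_b\|+\|U_b\|\le\lambda_{\min}(X_b)+2r_b+\operatorname{tr}U_b .$$
In both cases $\operatorname{tr}U_b+\lambda_{\min}(X_b)\ge(1-11\alpha)L-4\Upsilon_b/\alpha$. Substituting into (10), on $\mathcal E'$,
$$\Psi_b\ge(1-12\alpha)L\underline\delta_b-\frac4\alpha\,\delta_b\Upsilon_b-\frac L\alpha\|K_{b+1}-K_b\|_*^2.\tag{12}$$
Off $\mathcal E'$, the left side is nonnegative and the right side is at most $L$. So (12) holds in expectation, up to an error that sums to $O(1)$ over all batches.

*Step 4: summing over batches.* By (3) and (11), the second terms in (12) have total expectation at most $\mathsf{poly}\cdot\rho^2D'\le\alpha D'$.

The sequence $K_b$ is a martingale, and
$$\delta_b=\mathbb E_b\delta_{b+1}+\mathbb E_b\|K_{b+1}-K_b\|_*^2 .$$
So the third terms telescope to at most $L/\alpha$. The same identity shows that $\sigma_b^2$ is a supermartingale with values in $(0,1]$. Since $\underline\delta_b=\sigma_b^2-1/T-(\sigma_b^2-\sigma_{b+1}^2)_+$, Lemma 17 gives
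$$L\sum_b\mathbb E\underline\delta_b\ge(1-\alpha)V-1-\frac L{2\alpha}.$$
Combining these bounds with (8), (9) and (12) proves the lemma. ∎

### 6.4 Finishing the Proofs

*Proof of Theorem 6.* For $\alpha=\varepsilon/100$,
$$\frac{(1+\alpha)^2(1+2\alpha)}{(1-\alpha)(1-12\alpha)}\le1+\varepsilon .$$
Lemmas 9 and 13 therefore give $\mathrm{Reg}\le(1+\varepsilon)(m+1)D'+\mathsf{poly}\cdot L$. Apply (5) and take the infimum over competitors. ∎

*Proof of Theorem 7.* Each posterior sample yields a sample of $\tilde K$ by one Riccati solve and one projection. The empirical mean and variance obey the same deterministic bounds as $K_b$ and $\delta_b$, so (4) still holds. By Hoeffding's inequality, $T^{O(1)}$ samples estimate both to within $T^{-20}$, except with probability $T^{-20}$.

The posterior is the same function of the history for the exact and the sampled controller, so we can couple them step by step. Before the fallback, their inputs are Gaussian with covariance at least $I/(\mathsf{poly}\cdot T)$, and $\|x_t\|\le x_{\max}$. When the estimates are accurate, each step therefore adds $O(T^{-11})$ to the total variation distance. The trajectories differ with probability $O(T^{-10})$. By (4) and Cauchy–Schwarz, the expected costs differ by $O(1)$. ∎

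## Appendix A: Auxiliary Lemmas

### A.1 Riccati Perturbation

Bounds of this kind appear in Mania et al. (2019) and Simchowitz and Foster (2020). When both systems are regular there is a short proof.

**Lemma 14.** *On the set of $\kappa$-regular systems, $K_\theta$, $H_\theta$ and $\Sigma_\theta$ are $\kappa^{O(1)}$-Lipschitz functions of $\theta$ in operator norm.*

*Proof.* Drop the subscripts, and use primes for a second system. The Riccati equation gives $RK=-B^\top PM$ and $P=Q+A^\top PM$. Hence
$$P=Q+K'^\top RK+(A+BK')^\top PM,\qquad P'=Q+K'^\top RK+M'^\top P'(A'+B'K).$$
Subtracting, $P-P'=M'^\top(P-P')M+E$ with $\|E\|\le\kappa^{O(1)}\|\theta-\theta'\|$. Unrolling this identity with (1) bounds $P-P'$. The formulas for $H$ and $K$, together with $H,H'\succeq I$, then bound $H-H'$, $K-K'$ and $M-M'$. Finally, unroll
$$\Sigma-\Sigma'=M(\Sigma-\Sigma')M^\top+\big(M\Sigma'M^\top-M'\Sigma'M'^\top\big).\qquad∎$$

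### A.2 Gaussians and Concentration

**Lemma 15.** *Let $\xi_t$ be i.i.d. standard Gaussian vectors, and let $y_t=\sum_{j<t}F_j\xi_{t-j}$ have dimension at most $2d$. Suppose $\sum_{j\ge0}(j+1)\|F_j\|\le\mathsf{poly}$, and let $\Sigma=\sum_jF_jF_j^\top$. With probability at least $1-T^{-10}$, every interval $W\subseteq\{1,\dots,T\}$ satisfies*
$$\Big\|\sum_{t\in W}y_ty_t^\top-|W|\Sigma\Big\|\le\mathsf{poly}\sqrt{|W|}.$$
*In particular, $\|y_t\|\le\mathsf{poly}$ for all $t\le T$ on this event.*

*Proof.* The mean of the sum is within $\sum_jj\|F_j\|^2$ of $|W|\Sigma$. Each entry of the sum is a quadratic form $\xi^\top G\xi$. The matrix $G$ has rank at most $|W|$ and norm at most $(\sum_j\|F_j\|)^2$, so $\|G\|_F\le\mathsf{poly}\sqrt{|W|}$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives an absolute constant $C$ with
$$\Pr\big[|\xi^\top G\xi-\operatorname{tr}G|>Cs\|G\|_F\big]\le2e^{-s}\qquad\text{for }s\ge1 .$$
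Take $s=O(\ln(dT))$ and a union bound over entries and intervals. ∎

**Lemma 16.** *Let $\zeta_1,\dots,\zeta_k$ be adapted to a filtration, each a standard Gaussian vector given the past. Let $g_1,\dots,g_k$ be predictable vectors with $\sum_j\|g_j\|^2=v$ almost surely, for a constant $v$. Then $\sum_j\langle g_j,\zeta_j\rangle\sim\mathcal N(0,v)$ given the initial $\sigma$-field.*

*Proof.* For real $s$, the process $\exp\big(\sum_{j\le l}(\mathrm is\langle g_j,\zeta_j\rangle+s^2\|g_j\|^2/2)\big)$ is a bounded martingale in $l$. Its terminal mean is $1$, so the sum has characteristic function $e^{-s^2v/2}$. ∎

### A.3 Drops of a Supermartingale

**Lemma 17.** *If $s_1,\dots,s_{k+1}$ is a supermartingale with values in $(0,1]$ and $\alpha>0$, then*
$$\sum_{b\le k}\mathbb E(s_b-s_{b+1})_+\le\alpha\sum_{b\le k}\mathbb Es_b+\frac1{2\alpha}.$$

*Proof.* On $(0,1]$, the function $\Phi(s)=s\ln s-s$ takes values in $[-1,0]$, with $\Phi'\le0$ and $\Phi''(s)=1/s$. Hence
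$$\Phi(s')\ge\Phi(s)+\Phi'(s)(s'-s)+\frac{(s-s')_+^2}{2s}.$$
With $s=s_b$ and $s'=s_{b+1}$, the linear term has nonnegative mean. Summing over $b$ gives $\sum_b\mathbb E[(s_b-s_{b+1})_+^2/s_b]\le2$. To conclude, use $x\le\alpha s+x^2/(4\alpha s)$ with $x=(s_b-s_{b+1})_+$ and $s=s_b$. ∎
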